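# Minimax Regret in Multi-Phase Second-Price Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller runs $K$ episodes of $H$ second-price auctions with personalized reserves. She faces $N$ impatient strategic bidders, whose values evolve with a linear Markov decision process of dimension $d$. Ai, Lyu, Wang, Yang and Jordan proved revenue regret $\tilde O(H^{5/2}\sqrt K)$ when the market noise distribution is known, and $\tilde O(H^3\sqrt K)$ plus an entropy term when it is unknown. They asked whether the dependence on $H$ and $d$ can be optimized.

We show that the minimax regret is $dH^{3/2}\sqrt K$, up to logarithmic factors and lower-order terms, whether or not the distribution is known. The upper bound needs only regular noise with a bounded density. Its leading term depends logarithmically on $N$ and on the density bound.

We then drop regularity and prove a bound with leading term $\tilde O(dH\sqrt{(H+N)K})$, still logarithmic in the density bound. A lower bound $\Omega(H\sqrt{dNK})$ shows that the factor $\sqrt N$ is then necessary.

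## 1. Introduction

What a seller offers now can change what bidders will pay later. Ai et al. (2026) model this with a multi-phase second-price auction. The choice of item drives a linear Markov decision process (MDP), and the state and item determine each bidder's expected value. The seller must learn the transitions, the bidders' preferences and the market noise distribution $F$, from bids that may be untruthful.

Their algorithm, CLUB, has to our knowledge the best guarantees for this model. It assumes that the density of $F$ is bounded above and below and has a bounded derivative, and that $F$ and $1-F$ are log-concave. When $F$ is unknown, the bound also involves the covering number of a class $\mathcal F$ containing $F$. The rate is optimal in $K$. The dependence on $H$ and $d$ was left open.

**Our Contributions.** We settle that question under weaker assumptions on the noise, with an algorithm that we call variance-weighted CLUB (VW-CLUB). The table lists leading terms. Its first two rows treat $d$, $N$ and the density bounds as constants.

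| Result | Market noise | Regret |
|---|---|---|
| Ai et al. (2026) | known, conditions above | $\tilde O(H^{5/2}\sqrt K)$ |
| Ai et al. (2026) | unknown, conditions above | $\tilde O\big(H^3\sqrt K+H^{5/2}\sqrt{K\log\mathcal N_{1/K}(\mathcal F)}\big)$ |
| Theorem 5 | unknown, regular, bounded density | $\tilde O(dH^{3/2}\sqrt K)$ |
| Theorem 7 | known, uniform | $\Omega(dH^{3/2}\sqrt K)$ |
| Theorem 8 | unknown, bounded density | $\tilde O(dH^{3/2}\sqrt K+dH\sqrt{NK})$ |
| Theorem 9 | known, bounded density | $\Omega(H\sqrt{dNK})$ |

There are three challenges.

First, optimal rates for linear MDPs have been obtained for known or linear rewards. Revenue is a nonlinear function of $Nd$ unknown parameters and an unknown distribution. We give a planner in which the complexity of the revenue estimate affects only a lower-order term. By freezing the estimate of $F$ for long stretches, we never have to cover a class of distributions.

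Second, a small error in the expected values can hand the top bid to a bidder who then fails his reserve. Bounding this loss bidder by bidder costs a factor $N$ times the density bound. We prove that, for regular noise, slightly lowered monopoly reserves lose at most four times the error.

Third, for irregular noise, revenue can change on a far smaller scale than least squares can resolve. We replace least squares by a test that compares residual distributions across halfspaces of features. We then show that its accuracy, measured in probability rather than in price, extends from the observed features to new ones.

### 1.1 Related Works

**Reserve Price Optimization.** Random prices and delayed updates are established ways to discipline impatient bidders (Amin et al., 2013, 2014; Golrezaei et al., 2019; Haghtalab et al., 2022). We use them in the form given by Ai et al. (2026), who introduced buffer periods. Golrezaei et al. (2023) obtain $\tilde O(d\sqrt T)$ regret over $T$ auctions with nonparametric noise, for i.i.d. contexts, a shared preference vector and a common reserve.

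Paes Leme et al. (2016) observe that lazy reserves can be optimized separately for each bidder. Jin et al. (2019) learn a common reserve with a sample size that does not grow with $N$. Our confidence band for $F$ narrows in the upper tail, as in Guo et al. (2019). Handling horizontal and vertical errors in a distribution function separately follows Brustle et al. (2020).

**RL with Linear Function Approximation.** After Jin et al. (2020), the rate $\tilde O(d\sqrt{H^3K})$ for linear MDPs was attained by He et al. (2023) and Agarwal et al. (2023). It matches the lower bound of Zhou et al. (2021), whose construction we adapt in Theorem 7. Zhao et al. (2026) reduce the lower-order term of He et al. from $d^7H^8$ to $d^5H^4$.

Our planner is a variant of the LSVI-UCB++ algorithm of He et al. (2023), from which we take variance weights, monotone upper and lower value functions, and rare updates. Uncertainty-dependent weights appear in Zhou and Gu (2022), and the comparison with the optimal value function goes back to Azar et al. (2017). Bounds for general function classes (Agarwal et al., 2023; Zhao et al., 2024) put the entropy of the class in the leading term. Here that class would have to describe all bidders and $F$.

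**Regression with Unknown Noise.** Testing residuals on halfspaces is in the spirit of regression depth (Rousseeuw and Hubert, 1999). Compton and Schramm (2026) study linear regression that adapts to the noise distribution. Our capped design matrices resemble the layered weights of Zhao et al. (2023).

**Notations.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, $[y]_0^c=\min\{y_+,c\}$ and $\|u\|_A=\sqrt{u^\top Au}$. For a distribution $G$ on $\mathbb R$, $\bar G=1-G$ is its survival function and $G_s$ is its translate by $s$. We use the distance
$$\operatorname{dist}(G,G')=\sup_y\Big|\sqrt{\bar G(y)}-\sqrt{\bar G'(y)}\Big|.$$
The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants. The symbol $\tilde O$ also hides powers of logarithms of the problem parameters. Maxima over items are assumed to be attained, and all selections are taken to be measurable.

## 2. Preliminaries

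We work in the model of Ai et al. (2026).

**Second-Price Auction with Personalized Reserve Prices.** Given bids $b$ and reserves $\rho\in[0,3]^N$, let $Y_i=\max_{j\ne i}b_j$, with $Y_1=0$ if $N=1$. The highest bidder $i$, with ties broken by index, wins if $b_i\ge\rho_i$ and pays $\max\{\rho_i,Y_i\}$. Otherwise the item is unsold.

Let $\operatorname{rev}(b,\rho)$ be the payment capped at $3$, which is defined for all $b\in\mathbb R^N$. For $m\in\mathbb R^N$ and an atomless distribution $G$, put
$$R(m,\rho;G)=\mathbb E_{z\sim G^{\otimes N}}\operatorname{rev}(m+z,\rho),\qquad R^*(m;G)=\max_\rho R(m,\rho;G).$$

The seller may replace an auction by an *offer* to one bidder, who buys if his bid is at least the offered price. She chooses reserves and offers without seeing the current bids, and she observes all bids afterwards.

**A Multi-Phase Second-Price Auction.** Each of $K$ episodes starts from a state $x_1\in\mathcal S$ and has $H$ steps. At step $h$, in state $x$, the seller picks an item $a$ and reserves $\rho$. Bidder $i$ then learns his value
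$$v_{ih}=1+\mu_{ih}(x,a)+z_{ih}\in[0,3]$$
and submits a nonnegative bid. Here $\mu_{ih}\in[0,1]$. The $z_{ih}$ are fresh independent draws from a mean-zero distribution $F$ on $[-1,1]$. The next state is drawn from $P_h(\cdot\mid x,a)$. We write $P_hf$ and $\operatorname{Var}_hf$ for the mean and variance of $f$ at the next state.

**Policies and Value Functions.** Let $R_h(x,a,\rho)=R(\mathbf 1+\mu_h(x,a),\rho;F)$ and $R_h^*(x,a)=\max_\rho R_h(x,a,\rho)$. A policy $\pi$ chooses items and reserves, and $V_h^\pi$ is its expected remaining revenue under truthful bidding. The optimal values satisfy
$$Q_h^*=R_h^*+P_hV_{h+1}^*,\qquad V_h^*=\max_aQ_h^*(\cdot,a),\qquad V^*_{H+1}=0.$$

**Performance Metric.** Let $\mathrm{Rev}_k$ be the revenue actually collected in episode $k$. Let $\mathbb E_k$ denote expectation given everything before that episode. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1)-\mathbb E_k\mathrm{Rev}_k\big).$$

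**Linear Markov Decision Process.** We make two standing assumptions.

**Assumption 1.** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that
$$P_h(\cdot\mid x,a)=\langle\phi(x,a),\mathcal M_h(\cdot)\rangle,\qquad \mu_{ih}(x,a)=\langle\phi(x,a),\theta_{ih}\rangle.$$
The unknown parameters satisfy $\|\theta_{ih}\|\le\sqrt d$, and $\|\int f\,d\mathcal M_h\|\le\sqrt d$ whenever $|f|\le1$.

**Assumption 2.** $F$ has a density bounded by a known number $C_1\ge1$.

**Impatient Utility-Maximizing Bidders.** A bidder's utility is the expectation of his value for the items he wins minus his payments. Episode $k$ is discounted by $\gamma^k$, where $\gamma\in(0,1)$. The seller commits to an algorithm, which includes a buffer length $D$.

**Definition 3.** A profile of bidding strategies is *admissible* if the following hold.

- **(B1)** A bid in episode $k$ may depend on the model, on the bidder's own values, bids and random coins so far, and on all states, items, reserves and offers announced so far. It may depend on rivals' bids, directly or through auction outcomes, only if those bids were made before episode $k-D$.
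- **(B2)** No bidder gains by switching to truthful bidding from some episode onward.

Truthful bidding is admissible. So is every Nash equilibrium of the game with information structure (B1). Condition (B1) rules out quick retaliation among bidders and is vacuous for $N=1$. The incentive argument of Ai et al. uses such a condition implicitly (see Appendix A).

## 3. Regular Market Noise Distribution

Call an atomless distribution $G$ on $[-1,1]$ *regular* if, for every $m\in[1,2]$, the function $p\mapsto p\,\bar G(p-m)$ is quasi-concave on $[0,3]$. Its smallest maximizer $p^*(m;G)$ is the monopoly price. Log-concavity of $1-G$ implies regularity.

### 3.1 VW-CLUB Algorithm When $F$ is Regular

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$L=C_0\log\frac{2dHKNC_1}{\delta},\qquad B=3H,\qquad\beta=20\sqrt{dL},\qquad\chi=3d(d+N)HL^3,$$
$$\eta=\frac1{C_1NHK},\qquad D_\gamma=\Big\lceil\frac1{1-\gamma}\log\frac{96N^2H^2K^2}{(1-\gamma)\eta^2\delta}\Big\rceil.$$

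**Deterring Untruthful Bids.** Each auction is independently replaced by a *test* with probability $1/(HK)$. A test offers the chosen item to a uniformly random bidder at a price uniform on $[0,4]$. It is revealed only after the bids are in. In addition, every change of policy is preceded by $D$ buffer episodes.

**Addressing Challenge 1: Planning with Unknown Revenue.** Episodes outside buffers are called *learning episodes*. They are grouped into *epochs* of lengths $n=1,2,4,\dots$. Each epoch uses one fixed estimate $\hat F$ from the previous epoch and otherwise starts afresh.

Number the learning episodes of an epoch by $\tau\in[n]$, and let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$. With the weights $\sigma_h^\tau\ge1$ defined below, put
$$\Lambda_h^t=B^{-2}I+\sum_{\tau<t}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{(\sigma_h^\tau)^2}.$$
An update before learning episode $t$ defines the following functions of $(x,a)$:
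$$\hat P_hf=\phi^\top(\Lambda_h^t)^{-1}\sum_{\tau<t}\frac{\phi_h^\tau f(x_{h+1}^\tau)}{(\sigma_h^\tau)^2},\qquad w_h=\beta\|\phi\|_{(\Lambda_h^t)^{-1}}.$$
A *revenue estimator* supplies three more: an estimate $\hat R_h\in[0,3]$, a width $\zeta_h\in[0,3]$ and reserves $\rho_h$. For $h=H,\dots,1$ we then set
$$\begin{aligned}Q_h^+&\leftarrow\min\big\{Q_h^+,\ [\hat R_h+\zeta_h+\hat P_hV_{h+1}^++w_h]_0^B\big\},\\ Q_h^-&\leftarrow\max\big\{Q_h^-,\ [\hat R_h-\zeta_h+\hat P_hV_{h+1}^--w_h]_0^B\big\},\end{aligned}\tag{1}$$
where $V_h^\pm=\max_aQ_h^\pm(\cdot,a)$ and $V_{H+1}^\pm=0$.

The weights use the functions of the latest update. Let
$$\nu_h=\hat P_h\big[(V_{h+1}^+)^2\big]+2Bw_h-\big(\hat P_hV_{h+1}^--w_h\big)_+^2,\qquad g_h=\hat P_h(V_{h+1}^+-V_{h+1}^-)+2w_h,$$
and
$$(\sigma_h^\tau)^2=\max\{1,\ \nu_h,\ \chi Bg_h,\ \chi Bw_h\}\quad\text{evaluated at }(x_h^\tau,a_h^\tau).\tag{2}$$
The *tracked matrices* are the $\Lambda_h^\tau$ and the design matrices of the revenue estimator.

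> **Algorithm 1: VW-CLUB.** Start with $\hat F$ uniform on $[-1,1]$. For $n=1,2,4,\dots$, until $K$ episodes have been played in total:
>
> 1. Reset the data and the tracked matrices. Set $Q_h^+\equiv B$ and $Q_h^-\equiv0$.
> 2. For $\tau=1,\dots,n$:
>    - If $\tau=1$, or the determinant of a tracked matrix has more than doubled since the last update, play $D$ buffer episodes with a fixed default policy and discard their data. Then call the revenue estimator and apply (1).
>    - Play a learning episode with items $a_h^\tau\in\arg\max_aQ_h^+(x_h^\tau,a)$ and reserves $\rho_h(x_h^\tau,a_h^\tau)$. Record the states, the bids and the weights (2).
> 3. Obtain the next $\hat F$ from the revenue estimator.

**Addressing Challenge 2: Many Bidders.** An estimate of $F$ has a horizontal error, caused by errors in the expected values, and a vertical error, caused by sampling. Say that $G$ and $G'$ are *$(\epsilon,\alpha)$-close* if, for all $y$,
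$$\sqrt{\bar G(y+\epsilon)}\le\sqrt{\bar G'(y)}+\alpha\quad\text{and}\quad\sqrt{\bar G'(y+\epsilon)}\le\sqrt{\bar G(y)}+\alpha.$$
For regular distributions these errors cost $4\epsilon+35\alpha\sqrt N$ in revenue (Lemma 12). Pooling the residuals of all bidders cancels the factor $\sqrt N$.

> **Algorithm 2: Revenue estimator for regular noise.** Maintain
> $$A_h^t=I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top,\qquad\hat\theta_{ih}^t=(A_h^t)^{-1}\sum_{\tau<t}\phi_h^\tau\big(\min\{b_{ih}^\tau,3\}-1\big).$$
>
> *At an update before episode $t$.* Let $\hat m_i=1+[\langle\phi,\hat\theta_{ih}^t\rangle]_0^1$ and $e_h=6dL/\sqrt n+\sqrt{dL}\,\|\phi\|_{(A_h^t)^{-1}}$. Return
> $$\hat R_h=R^*(\hat m;\hat F),\quad\zeta_h=\min\{3,\ 4e_h+105\sqrt{L/n}\},\quad\rho_{ih}=\big(p^*(\hat m_i;\hat F)-e_h\big)_+.$$
>
> *At the end of the epoch.* Take the first $\lceil n/2\rceil$ indices $\tau$ with $\|\phi_1^\tau\|^2_{(A_1^\tau)^{-1}}\le2dL/n$. Form the empirical distribution of $\min\{b_{i1}^\tau,3\}-1-\langle\phi_1^\tau,\hat\theta_{i1}^\tau\rangle$ over these $\tau$ and all $i$. Return any regular $\hat F$ that is $\big(2dL/\sqrt n,\sqrt{L/(Nn)}\big)$-close to it. If there is none, keep the old $\hat F$.

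### 3.2 Regret Bound When $F$ is Regular

**Assumption 4.** $F$ is regular.

**Theorem 5.** Suppose Assumptions 1, 2 and 4 hold, with $F$ unknown. Run Algorithm 1 with Algorithm 2 and $D=D_\gamma$. For every admissible profile, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le\tilde O\Big(dH^{3/2}\sqrt K+d^3(d+N)H^4+\frac{dH^2}{1-\gamma}\Big).$$

The seller can also do without any upper bound on $\gamma$.

**Corollary 6.** With $D=\lceil\sqrt{K/H}\rceil$, Theorem 5 holds with its last term replaced by $H^2/(1-\gamma)^2$.

The leading term is optimal up to logarithmic factors.

**Theorem 7.** Let $d\ge4$, $H\ge2$, $N\ge1$ and $K\ge d^2H$. Let $F$ be uniform on $[-1,1]$ and known, and let the bidders be truthful. Every algorithm has expected regret $\Omega(dH^{3/2}\sqrt K)$ on some instance satisfying Assumption 1.

The proofs are in Appendix B. The uniform distribution meets all the noise assumptions of Ai et al. Hence, for large $K$, the minimax regret over instances and admissible profiles is $\tilde\Theta(dH^{3/2}\sqrt K)$, under their noise assumptions or ours.

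## 4. General Market Noise Distribution

We now keep only Assumptions 1 and 2. Algorithm 1 is unchanged, and only the revenue estimator is replaced.

### 4.1 VW-CLUB Algorithm When $F$ is General

**Addressing Challenge 3: Irregular Noise.** We estimate each bidder's value distribution directly in the distance $\operatorname{dist}$. With the correct preference vector, the residuals have the same distribution on every halfspace of features. With an incorrect one, they are shifted differently on different halfspaces. If a tiny shift matters for revenue, then it changes the distribution noticeably, so it can also be detected.

Let $\Theta$ be an $\eta$-net of $\{(c,\theta):|c|\le3,\ \|\theta\|\le\sqrt d\}$ in the norm $|c|+\|\theta\|$. Let $\mathcal H$ be a finite family of subsets of the unit ball with the following property. For all $\|u\|\le2\sqrt d$ and $s\in\mathbb R$, some $I\in\mathcal H$ satisfies
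$$\{\phi:\langle\phi,u\rangle\ge s\}\subseteq I\subseteq\{\phi:\langle\phi,u\rangle\ge s-\eta\}.\tag{3}$$
Rounding $u$ and $s$ to grids of mesh $\eta/4$ gives such a family. We can take $\log|\Theta|$ and $\log|\mathcal H|$ to be at most $dL/8$.

Fix $(i,h)$ and consider the learning episodes so far in the epoch. Let $n_I$ be the number of them with $\phi_h^\tau\in I$. Take $(c,\theta)\in\Theta$ and an atomless distribution $G$ on $[-1,1]$. The triple $(c,\theta,G)$ is a *$q$-fit* if, for every $I\in\mathcal H$ with $n_I\ge1$, the empirical distribution of
$$\{b_{ih}^\tau-c-\langle\phi_h^\tau,\theta\rangle:\ \phi_h^\tau\in I\}$$
is within $q\sqrt{dL/n_I}$ of $G$ in $\operatorname{dist}$.

A fit may be badly wrong on a few observations. We therefore use design matrices that cap the influence of each observation. Let $\varphi=(1,\phi)\in\mathbb R^{d+1}$. For $M\in\{1,2,4,\dots,n\}$ define
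$$A_{h,M}^t=\frac{\eta^2}{16d}I+\sum_{\tau<t}\frac{\varphi_h^\tau(\varphi_h^\tau)^\top}{\max\big\{1,\ M\|\varphi_h^\tau\|^2_{(A_{h,M}^\tau)^{-1}}\big\}},\qquad e_h^t=\min_M\Big(\frac1{\sqrt M}+\|\varphi\|_{(A_{h,M}^t)^{-1}}\Big).\tag{4}$$

> **Algorithm 3: Revenue estimator for general noise.** Maintain the matrices in (4).
>
> *At an update before episode $t$.* For each $(i,h)$ choose a $10$-fit of the form $(c,\theta,\hat F)$, and set $\hat m_i=c+\langle\phi,\theta\rangle$. Return
> $$\hat R_h=R^*(\hat m;\hat F),\quad\zeta_h=\min\{3,\ 140L\sqrt{dN}\,e_h^t\},\quad\rho_h\in\arg\max_\rho R(\hat m,\rho;\hat F).$$
>
> *At the end of the epoch.* Choose a $2$-fit $(c,\theta,G)$ for $(i,h)=(1,1)$, and return $\hat F=G$.
>
> If a required fit does not exist, choose arbitrarily among the candidates.

### 4.2 Regret Bound When $F$ is General

**Theorem 8.** Suppose Assumptions 1 and 2 hold, with $F$ unknown. Run Algorithm 1 with Algorithm 3 and $D=D_\gamma$. For every admissible profile, with probability at least $1-\delta$,
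$$\mathrm{Regret}(K)\le\tilde O\Big(dH^{3/2}\sqrt K+dH\sqrt{NK}+d^3(d+N)H^4+\frac{dH^2}{1-\gamma}\Big).$$
The density bound $C_1$ enters only through logarithms. The analogue of Corollary 6 also holds.

**Theorem 9.** Let $N$ be even, $H\ge2$ and $K\ge dN$. There is a noise distribution $F$ with density $O(K)$ for which the following holds. Even if $F$ is known and the bidders are truthful, every algorithm has expected regret $\Omega(H\sqrt{dNK})$ on some instance satisfying Assumption 1.

The proofs are in Appendix C. A density bound of order $K$ changes Theorems 5 and 8 only logarithmically, so Theorem 9 separates regular from general noise. By Theorems 7 and 9, the leading term of Theorem 8 is optimal in $H$, $N$ and $K$. It is also optimal in $d$ when $N\le H$, and it is within a factor $\sqrt d$ otherwise.

## 5. Proof Sketch

### 5.1 Regret Decomposition

Let $\pi_k$ be the item and reserve policy of episode $k$, ignoring tests. Then $\mathrm{Regret}(K)=\Delta_1+\Delta_2+\Delta_3$, where:

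1. $\Delta_1$ is the sum of $V_1^*(x_1)-V_1^{\pi_k}(x_1)$ over learning episodes.
2. $\Delta_2$ is the same sum over buffer episodes.
3. $\Delta_3=\sum_k\big(V_1^{\pi_k}(x_1)-\mathbb E_k\mathrm{Rev}_k\big)$ is the loss from tests and untruthful bids.

### 5.2 Proof Techniques

**Step 1: Bids are nearly truthful.** A lie has an immediate expected cost, and any benefit arrives after a buffer. This keeps all bids within $\eta$ of the values and bounds $\Delta_3$ (Lemma 10).

**Step 2: Revenue is stable.** Only the top two bidders affect the payment, so a vertical error $\alpha$ costs $O(\alpha\sqrt N)$ (Lemma 11). Under regularity, a horizontal error $\epsilon$ costs $4\epsilon$ (Lemma 12).

**Step 3: The revenue estimates are accurate.** Lemma 13 proves this for ridge regression, and Lemmas 15–17 prove it for the halfspace test.

**Step 4: Planning costs $dH^{3/2}\sqrt K$.** The weights (2) dominate the variance of $V^*$. They also dominate, by a large factor, the variance of the difference between $V^*$ and any later estimate. That factor pays for the union bound over estimates, and its cost is of lower order (Lemma 14).

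**Step 5: Buffers are rare.** There are $\tilde O(dH)$ updates, which bounds $\Delta_2$.

## 6. Conclusion and Discussion

With regular noise, the minimax rate for multi-phase second-price auctions equals the rate for a linear MDP with known rewards. Without regularity, the number of bidders enters through a square root.

Several questions remain. The term in $N$ has a gap of $\sqrt d$ between Theorems 8 and 9. We have not optimized the lower-order terms, one of which is linear in $N$. Our guarantees are statistical: Algorithm 3 searches a set of size exponential in $d$, and we do not know an efficient replacement. Bidders who retaliate quickly against one another are outside our model.

## Appendix A. Detailed Comparison with Ai et al. (2026)

**Assumptions on the noise.** Their assumptions imply Assumptions 2 and 4, so Theorem 5 covers the noise distributions of both of their theorems. It removes the lower bound on the density, its differentiability, the log-concavity of $F$ and the covering number. Theorem 8 also removes all shape conditions. Ai et al. remark that log-concavity can be dispensed with, but their remark keeps the other conditions on the density.

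**Rates.** Treat $d$, $N$ and $\gamma$ as constants, as they do. Regret never exceeds $3HK$, and $\min\{HK,H^4\}\le H^{5/2}\sqrt K$. So our bounds are never worse than either of theirs, up to logarithms. For $K\ge H^5$ they improve the known-noise bound by a factor $H$ and the unknown-noise bound by at least $H^{3/2}$.

**Feedback and tests.** We use all submitted bids, as their unknown-noise algorithm does. Our tests are their random single-bidder offers, with a slightly wider price range and with the item left unchanged.

**Incentives.** They bound the gain from a lie by the utility available after the next buffer. This presumes that the lie does not change rivals' bids earlier, which is what (B1) states. We use admissibility only in Lemma 10.

## Appendix B. Omitted Proofs in Section 3

We use two conventions throughout the appendices.

First, a quantity is *moderate* if it is bounded by a fixed polynomial in $d,H,K,N,C_1,1/\delta$ and $L$. For $C_0$ large, any fixed multiple of the logarithm of a moderate quantity is at most $L$. We use this finitely many times, so $C_0$ is absolute.

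Second, for the analysis we complete the last epoch after episode $K$, with truthful bids. This can only increase $\Delta_1$ and $\Delta_2$. There are at most $1+\log_2K$ epochs, each of length at most $K$.

### B.1 Useful Lemmas for Proving Theorem 5

**Lemma 10.** Let $D\ge D_\gamma$ and let the profile be admissible. With probability at least $1-\delta/2$, every bid is within $\eta$ of the bidder's value and $\Delta_3\le25$.

**Lemma 11.** Let $v$ and $v'$ each have independent atomless coordinates, with distributions $G^j$ and $G'^j$. If $\operatorname{dist}(G^j,G'^j)\le\alpha$ for all $j$, then for every $\rho$,
$$|\mathbb E\operatorname{rev}(v,\rho)-\mathbb E\operatorname{rev}(v',\rho)|\le35\alpha\sqrt N.$$

**Lemma 12.** Let $G$ be regular, $m\in[1,2]^N$ and $\rho_i=p^*(m_i;G)$. Then $R(m,\rho;G)=R^*(m;G)$.

Further, let $G'$ be regular and $(\epsilon,\alpha)$-close to $G$. Let $m'\in[1,2]^N$ and $e\ge\epsilon+\|m-m'\|_\infty$. Then
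$$R\big(m',(\rho-e\mathbf 1)_+;G'\big)\ge R^*(m;G)-4e-35\alpha\sqrt N.$$
In particular, $R^*(\cdot;G)$ is $4$-Lipschitz on $[1,2]^N$ in the sup norm.

The planner needs three properties of the revenue estimator in an epoch of length $n$. Put $\varepsilon_0=(\chi K)^{-1/2}$.

- **(R1)** At every update, for all $h,x,a$,
$$\hat R_h-\zeta_h\le R_h(x,a,\rho_h(x,a))\le R_h^*\le\hat R_h+\zeta_h.$$
- **(R2)** The widths in force satisfy $\sum_{\tau,h}\zeta_h(x_h^\tau,a_h^\tau)\le Z_n$, for a deterministic $Z_n$.
- **(R3)** There are at most $dHL^2$ updates. Given the history before the epoch, the possible functions $\hat R_h\pm\zeta_h$ have a fixed sup-norm $(\varepsilon_0/2)$-net of log-size at most $d(d+N)L^2$.

**Lemma 13.** Under Assumptions 1, 2 and 4, Algorithm 2 satisfies (R3), and (R2) with $Z_n=O(dHL\sqrt n)$. Outside an event of probability $\delta/4$, if all bids are within $\eta$ of the values, then (R1) holds in every epoch.

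**Lemma 14.** Suppose the estimator satisfies (R2) and (R3). Outside an event of probability $\delta/4$, every epoch in which (R1) holds satisfies
$$\sum_{\tau=1}^n\big(V_1^*(x_1)-V_1^{\pi_\tau}(x_1)\big)\lesssim dH^{3/2}L\sqrt n+Z_n+d^3(d+N)H^4L^5.$$

These lemmas are proved in Appendix D.

### B.2 Proofs of Theorem 5 and Corollary 6

Let $D\ge D_\gamma$. The conclusions of Lemmas 10, 13 and 14 hold together with probability at least $1-\delta$. There are at most $L$ epochs, and the sum of $\sqrt n$ over epochs is $O(\sqrt K)$. Hence
$$\Delta_1\le\tilde O\big(dH^{3/2}\sqrt K+d^3(d+N)H^4\big),\qquad\Delta_2\le3HD\cdot dHL^3,\qquad\Delta_3\le25.$$
Taking $D=D_\gamma$ proves Theorem 5.

Now let $D=\lceil\sqrt{K/H}\rceil$. If $D\ge D_\gamma$, the same bounds hold and $\Delta_2=\tilde O(dH^{3/2}\sqrt K+dH^2)$. Otherwise $K<HD_\gamma^2$, so the regret is at most $3HK\le3H^2D_\gamma^2$. ∎

### B.3 Proof of Theorem 7

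**The instances.** Let $m=d-2$, $p=1/(3H)$ and $\epsilon^2=p/(128K)$. Since $K\ge d^2H$, we have $m\epsilon\le p/2$.

The states are $0$ and $1$. The initial state is $0$, and state $1$ is absorbing. Items are $a\in\{\pm1\}^m$. For unknown $s_1,\dots,s_H\in\{\pm1\}^m$, set
$$P_h(1\mid0,a)=p+\epsilon\langle s_h,a\rangle,\qquad\mu_{ih}(x,a)=x.$$
Assumption 1 holds with
$$\phi(0,a)=\big(1/\sqrt2,\ a/\sqrt{2m},\ 0\big),\qquad\phi(1,a)=\theta_{ih}=(0,0,1),$$
$$\mathcal M_h(1)=\big(\sqrt2p,\ \sqrt{2m}\,\epsilon s_h,\ 1\big),\qquad\mathcal M_h(0)=\big(\sqrt2(1-p),\ -\sqrt{2m}\,\epsilon s_h,\ 0\big).$$
Indeed, $\|\int f\,d\mathcal M_h\|^2\le3+8m^2\epsilon^2\le4\le d$ when $|f|\le1$.

With truthful bidders, an offer earns no more than an auction with that price as common reserve. So we may assume that the seller makes no offers.

**The cost of a wrong item.** In state $0$ the reserve $1$ is optimal by Lemma 12, and it sells with probability at least $1/2$. Adding $1$ to all values and reserves shows that $R^*_h(1,a)-R^*_h(0,a)\ge1/2$.

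Each step leaves state $0$ with probability at most $1/(2H)$. So every policy stays there until the end of the episode with probability at least $1/2$. It follows that
$$V_{h+1}^*(1)-V_{h+1}^*(0)\ge(H-h)/4\ge H/8\qquad\text{for }h\le H/2.$$
For such $h$, each coordinate in which $a$ differs from $s_h$ adds at least $\epsilon H/4$ to $V_h^*(0)-Q_h^*(0,a)$. Summing these gaps along the trajectories gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\epsilon H}4\sum_{k\le K}\ \sum_{h\le H/2}\ \sum_{j\le m}\Pr\big(x_h^k=0,\ a_{h,j}^k\ne s_{h,j}\big).$$

**Testing.** Flip one coordinate $s_{h,j}$. By the chain rule and the bound $\mathrm{kl}(q\|q')\le(q-q')^2/(q'(1-q'))$, the Kullback–Leibler divergence between the laws of the two runs is at most $16K\epsilon^2/p=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The corresponding error probabilities under the two instances therefore sum to at least $1/2-1/4$. Averaging over $s$, the expected regret is at least
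$$\epsilon HKm\lfloor H/2\rfloor/32=\Omega(dH^{3/2}\sqrt K).\qquad∎$$

## Appendix C. Omitted Proofs in Section 4

### C.1 Useful Lemmas for Proving Theorem 8

Let $\omega(s)=\operatorname{dist}(F,F_s)$ and $r=\sqrt{dL}$. The function $\omega$ is even, nondecreasing in $|s|$ and subadditive. With Assumption 2, this gives
$$\omega(s)\le(1+|s/s'|)\,\omega(s')\ \text{ for }s'\ne0,\qquad\omega(s)\le\sqrt{C_1|s|}.\tag{5}$$
The algorithm does not know $\omega$.

**Lemma 15.** Outside an event of probability $\delta/4$, if all bids are within $\eta$ of the values, the following hold. They hold for all $(i,h)$ and after any number $\ell\ge1$ of learning episodes in an epoch of length $n$.

(a) Let $G$ be atomless on $[-1,1]$. If $\operatorname{dist}(G,F_s)\le q_0r/\sqrt n$ for some $|s|\le2$, then some $(c,\theta,G)$ is a $(q_0+2)$-fit.

(b) Let $(c,\theta,G)$ be a $q$-fit, and put $\operatorname{err}(\phi)=1-c+\langle\phi,\theta_{ih}-\theta\rangle$. Let $s_0$ be a median of the $\ell$ numbers $\operatorname{err}(\phi_h^\tau)$, chosen among them. Then
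$$\operatorname{dist}(G,F_{s_0})\le(q+2)r\sqrt{2/\ell},\qquad\sum_{\tau\le\ell}\omega\big(\operatorname{err}(\phi_h^\tau)-s_0\big)^2\le8(q+2)^2r^2(1+\log\ell).$$

The next lemma carries this guarantee from the observed features to all features.

**Lemma 16.** Let $u\in\mathbb R^{d+1}$ with $\|u\|^2\le8d$, and let $\Gamma\ge1$. If $\sum_{\tau<t}\omega(\langle\varphi_h^\tau,u\rangle)^2\le\Gamma$, then
$$\omega(\langle\varphi,u\rangle)\le3\sqrt\Gamma\,e_h^t\qquad\text{at every }(x,a).$$
Moreover, we always have $\sum_{\tau\le n}\min\{1,e_h^\tau(x_h^\tau,a_h^\tau)\}\le6\sqrt{dLn}$.

**Lemma 17.** Under Assumptions 1 and 2, Algorithm 3 satisfies (R3), and (R2) with $Z_n=O(dHL^{3/2}\sqrt{Nn})$. Whenever the conclusions of Lemma 15 hold, (R1) holds in every epoch.

These lemmas are proved in Appendix E.

### C.2 Proof of Theorem 8

Lemmas 10 and 14 do not use regularity. Repeat Section B.2 with Lemmas 15 and 17 in place of Lemma 13. The sum of $Z_n$ over epochs is now $\tilde O(dH\sqrt{NK})$. ∎

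### C.3 Proof of Theorem 9

**The noise.** Set
$$\epsilon^2=\frac{dN}{40K},\qquad\kappa=\frac{\epsilon}{20000N},\qquad q=\frac2{N+2},\qquad\ell=\frac{N+2}{N+3},\qquad u=\frac{3\ell}2.$$
Then $qu+(1-q)\ell=1$ and $q(u-\ell)=\ell(1-q)/N$.

Let $\xi$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, and let
$$X=\begin{cases}u+\kappa\xi&\text{with probability }q\quad\text{(high)},\\ \ell+3\kappa+\kappa\xi/\sqrt N&\text{with probability }(1-q)/N\quad\text{(middle)},\\ \ell+\kappa\xi&\text{otherwise}\quad\text{(low)}.\end{cases}$$
Let $F$ be the distribution of $X-\mathbb EX$, where $\mathbb EX=1+3\kappa(1-q)/N$. It is supported in $[-1,1]$, and its density is at most $1/\kappa=O(K)$.

**The instances.** There is one item and there are $d$ states, whose features are the standard basis vectors. Transitions are uniform, so $\mathcal M_h(x')=\mathbf 1/d$.

Group the bidders in pairs. For each step, state and pair, an unknown bit selects one *strong* bidder, with $\mu=\epsilon\kappa/\sqrt N$. His partner is *weak*, with $\mu=0$. Assumption 1 holds. Every value is within $5\kappa$ of $\ell$ or $u$, and middle values exceed low ones. As in Section B.3, we may assume that there are no offers.

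**Winning probabilities.** Condition on no bidder being high. Let $\pi_+$ and $\pi_-$ be the probabilities that a given strong or weak bidder has the top value. Then $\pi_++\pi_-=2/N$.

Without the shifts $\mu$, the top bidder is strong with probability $1/2$, and the shifts can only help strong bidders. With probability at least $1/(4\mathrm e)$, exactly one strong and one weak bidder are middle. Given this, the shift moves the strong one ahead if $0<\xi_{\rm weak}-\xi_{\rm strong}<\epsilon$. This has probability at least $\epsilon/8$, since $\epsilon\le1/2$ and $\xi$ has density at least $1/2$ on $[-1/2,1/2]$. Thus
$$\pi_+-\frac1N=\frac1N-\pi_-\ge\frac{\epsilon}{16\mathrm eN}.$$

**The cost of a wrong reserve.** Bidder $i$'s expected payment $W_i(\rho_i)$ depends only on his own reserve. Call a reserve *small* if it is at most $\ell+5\kappa$, and *large* otherwise. Every small reserve earns at most $W_i(\ell-5\kappa)+10\kappa$. Every large reserve earns at most $W_i(u-5\kappa)+10\kappa$.

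These two reference reserves give different payments only if $i$ is the only high bidder, or if nobody is high and $i$ is on top. Hence, up to an error of $10\kappa$,
$$W_i(u-5\kappa)-W_i(\ell-5\kappa)=q(1-q)^{N-1}(u-\ell)-\ell(1-q)^N\pi_\pm=\ell(1-q)^N\Big(\frac1N-\pi_\pm\Big).$$
Since $\ell\ge4/5$ and $(1-q)^N\ge\mathrm e^{-2}$, the last expression has magnitude at least $\epsilon/(500N)$. So a large reserve for a strong bidder, or a small reserve for a weak one, loses at least
$$\frac{\epsilon}{500N}-20\kappa=\frac{\epsilon}{1000N}.$$

**Testing.** Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and total variation is at most $\mathsf h$.

The square root of the density of $\xi$ has a derivative of squared $L^2$ norm $\pi^2/4$. So shifting $\xi$ by $s$ gives $\mathsf h^2\le\pi^2s^2/4$. By convexity over the three components, the strong and weak value distributions satisfy
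$$\mathsf h^2\le\frac{\pi^2}4\Big(\frac{\epsilon^2}N+\frac1N\,\epsilon^2\Big)\le\frac{5\epsilon^2}N.$$

States and truthful bids do not depend on the seller's actions. Flipping one bit at a step $h\ge2$ changes the values of two bidders, in a state that occurs with probability $1/d$. Over at most $K$ earlier episodes this gives $\mathsf h^2\le10K\epsilon^2/(dN)=1/4$.

Under uniformly random bits, each reserve at a step $h\ge2$ is therefore of the wrong kind with probability at least $1/4$, given the current state. The average regret is at least
$$K(H-1)\epsilon/4000=\Omega(H\sqrt{dNK}).\qquad∎$$

## Appendix D. Auxiliary Lemmas and Proofs in Appendix B

### D.1 Concentration and Potential Bounds

**Lemma 18.** Let $\psi_1,\dots,\psi_n$, with $n\le K$, have dimension $d$ or $d+1$ and squared norm at most $2$. Let $\Lambda_t=\lambda I+\sum_{\tau<t}\psi_\tau\psi_\tau^\top$, with $1/\lambda$ moderate.

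(i) Both $\log_2(\det\Lambda_{n+1}/\det\Lambda_1)$ and $\sum_\tau\min\{1,\|\psi_\tau\|^2_{\Lambda_\tau^{-1}}\}$ are at most $dL$.

(ii) If $t\le\tau$ and $\det\Lambda_\tau\le2\det\Lambda_t$, then $\|\cdot\|_{\Lambda_t^{-1}}\le\sqrt2\,\|\cdot\|_{\Lambda_\tau^{-1}}$.

(iii) For any real numbers $y_\tau$, $\|\sum_{\tau<t}\psi_\tau y_\tau\|^2_{\Lambda_t^{-1}}\le\sum_{\tau<t}y_\tau^2$.

Parts (i) and (ii) follow from Lemmas 10–12 of Abbasi-Yadkori et al. (2011). Part (iii) holds because $\Psi(\lambda I+\Psi^\top\Psi)^{-1}\Psi^\top\preceq I$ for every matrix $\Psi$.

With either estimator there are at most $H(2+\log_2K)$ tracked matrices. Each update after the first more than doubles the product of their determinants. By (i), an epoch has at most $dHL^2$ updates, which is the first part of (R3).

**Lemma 19.** Let $\tilde F$ be the empirical distribution of $\ell$ independent draws from $F$. For $y>0$,
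$$\Pr\big(\operatorname{dist}(\tilde F,F)>(1+\sqrt y)/\sqrt\ell\big)\le2\ell\,\mathrm e^{-y}.$$

*Proof.* We have $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. By Chernoff's bound, the square roots of the two survival functions at a fixed point differ by more than $\sqrt{y/\ell}$ with probability at most $2\mathrm e^{-y}$.

Apply this at points where $\bar F=j/\ell$, for $1\le j<\ell$. At $\pm1$ the two survival functions agree. Between consecutive points, $\sqrt{\bar F}$ changes by at most $1/\sqrt\ell$. Monotonicity finishes the proof. ∎

**Lemma 20.** In Lemma 18, take dimension $d$, $\lambda=B^{-2}$ and $\|\psi_\tau\|\le1$. Suppose the $\psi_\tau$ are predictable. Let $\xi_\tau$ be martingale differences with conditional variance at most $s^2$ and with $|\xi_\tau|\,\|\psi_\tau\|_{\Lambda_\tau^{-1}}\le c$. For $y>0$, with probability at least $1-\mathrm e^{dL/4-y}$, all $t\le n+1$ satisfy
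$$\Big\|\sum_{\tau<t}\psi_\tau\xi_\tau\Big\|_{\Lambda_t^{-1}}\le5s\sqrt y+2cy.$$

*Proof.* Take a net of the ball of radius $B$ with mesh $\frac12(1+n)^{-1/2}$ and size at most $\mathrm e^{dL/4}$. For $u$ in the net, consider the martingale with increments
$$\mathbb 1\{\|u\|_{\Lambda_{\tau+1}}\le3/2\}\,\langle u,\psi_\tau\rangle\,\xi_\tau.$$
Its increments are at most $3c/2$ in absolute value, and its total conditional variance is at most $9s^2/4$. By Freedman's inequality (Freedman, 1975), it stays below $\frac32s\sqrt{2y}+cy$, except with probability $\mathrm e^{-y}$.

Let $S=\sum_{\tau<t}\psi_\tau\xi_\tau\ne0$. The vector $u^*=\Lambda_t^{-1}S/\|S\|_{\Lambda_t^{-1}}$ has $\|u^*\|_{\Lambda_t}=1$, so it lies in the ball. Its nearest net point $u$ has $\|u-u^*\|_{\Lambda_t}\le1/2$. All indicators before $t$ then equal one, and $\langle u,S\rangle\ge\|S\|_{\Lambda_t^{-1}}/2$. ∎

### D.2 Proof of Lemma 10

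The seller's decisions in episode $k$ depend only on bids made before episode $k-D$. This is because bids act only through updates, and each update follows a buffer whose data are discarded. The weights and the update times depend on bids only through earlier updates.

Let bidder $i$ switch to truthful bidding from episode $k$ onward, and couple the two runs by using the same randomness. By the previous paragraph and (B1), the states, items, reserves, tests and rivals' bids agree through episode $k+D$. In each of these auctions, truthful bidding is at least as good for him.

In a test addressed to him, bidding $b$ with value $v$ costs him at least $\min\{|b-v|,1\}^2/8$ in expectation over the price. After episode $k+D$, truthful bidding yields nonnegative utility, while the original strategy yields at most $3H$ per episode. So (B2) gives
$$\frac1{8NHK}\sum_h\mathbb E\min\{|b_{ih}^k-v_{ih}^k|,1\}^2\le\frac{3H\gamma^D}{1-\gamma}.$$
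Sum over $i$ and $k$, and apply Markov's inequality:
$$\sum_{i,h,k}\Pr\big(|b_{ih}^k-v_{ih}^k|>\eta\big)\le\frac{24N^2H^2K^2\gamma^D}{(1-\gamma)\eta^2}\le\frac\delta4.$$
Thus all bids are within $\eta$ of the values, except with probability $\delta/4$. By Markov's inequality again, $\sum_{i,h,k}\mathbb E_k\mathbb 1\{|b_{ih}^k-v_{ih}^k|>\eta\}\le1$, except with probability $\delta/4$.

Bids and tests do not affect transitions, so $V_1^{\pi_k}(x_1)=\mathbb E_k\sum_h\operatorname{rev}(v_h^k,\rho_h^k)$. An auction collects at least $\operatorname{rev}(v,\rho)-\eta$ unless one of the following occurs:

- it is a test;
- some bid is more than $\eta$ from the value;
- some value is within $2\eta$ of the highest rival value, or within $\eta$ of its reserve.

The last event has conditional probability at most $6NC_1\eta$. Each event costs at most $3$. Summing over the $HK$ auctions gives $\Delta_3\le1+3+3+18=25$. ∎

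### D.3 Proof of Lemma 11

We may assume $\alpha\sqrt N\le1$, since $\operatorname{rev}\in[0,3]$. For $s\in[0,1]$, give $v_j$ the distribution $(1-s)G^j+sG'^j$, independently, and call its survival function $S_j$. Let $\Phi(s)=\mathbb E\operatorname{rev}(v,\rho)$. Then
$$\Phi'(s)=\sum_j\mathbb E\int\operatorname{rev}\big((y,v_{-j}),\rho\big)\,d(G'^j-G^j)(y).$$

Let $T_j$ be the second highest rival value, or $-\infty$ if there is none. As a function of $y$, the integrand is constant below $T_j$. It is nondecreasing on each side of the highest rival value and takes values in $[0,3]$. So, ignoring single points, its total variation is at most $9$.

For $y\ge T_j$, the hypothesis gives
$$|\bar G'^j(y)-\bar G^j(y)|\le2\alpha\sqrt{S_j(y)}+\alpha^2\le2\alpha\sqrt{S_j(T_j)}+\alpha^2.$$
At most two bidders have $v_j>T_j$, so $\sum_j\mathbb ES_j(T_j)\le2$. Integration by parts and the Cauchy–Schwarz inequality yield
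$$|\Phi'(s)|\le9\big(2\alpha\sqrt{2N}+N\alpha^2\big)\le35\alpha\sqrt N.\qquad∎$$

### D.4 Proof of Lemma 12

**Optimality.** Let $v=m+z$ with $z\sim G^{\otimes N}$. Let $S_i$ be the survival function of $v_i$, let $r_i(p)=pS_i(p)$, and let $Y_i$ be the highest rival value. For any reserves $\rho'$,
$$R(m,\rho';G)=\sum_i\mathbb E\,r_i(\max\{\rho_i',Y_i\}).$$
The function $r_i$ is nondecreasing up to $\rho_i$ and nonincreasing afterwards. So $\rho_i$ maximizes the $i$-th term for every value of $Y_i$.

**Horizontal errors.** Let $v'\in[0,3]^N$ be any random vector with $\|v'-v\|_\infty\le e$. Suppose the auction $(v,\rho)$ sells to bidder $i$. Let $j$ be the top bidder under $v'$, and use the reserves $(\rho-e\mathbf 1)_+$. There are three cases.

- If $j=i$, he clears his lowered reserve, and the price falls by at most $e$.
- If $j\ne i$ and $j$ clears his reserve, he pays at least $v_i'\ge v_i-e$. Again the price falls by at most $e$.
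- If $j\ne i$ and $j$ fails his reserve, then $Y_j=v_i\le v_j'+e<\rho_j$ and $Y_j-2e\le v_j\le Y_j$. The loss is at most $Y_j$.

In all cases, the loss is at most
$$2e+\sum_j(Y_j-2e)_+\,\mathbb 1\{Y_j<\rho_j,\ Y_j-2e\le v_j\le Y_j\}.$$
For $2e\le y<\rho_j$, monotonicity of $r_j$ gives
$$(y-2e)\big(S_j(y-2e)-S_j(y)\big)=r_j(y-2e)-r_j(y)+2eS_j(y)\le2eS_j(y).$$
Now $v_j$ is independent of $Y_j$, and $\sum_j\mathbb ES_j(Y_j)=\sum_j\Pr(v_j>Y_j)\le1$. So the expected loss is at most $4e$.

**Combining the errors.** Define $G''$ by
$$\bar G''(y)=\operatorname{median}\{\bar G(y+\epsilon),\ \bar G'(y),\ \bar G(y-\epsilon)\}.$$
This is an atomless distribution on $[-1,1]$. Its survival function lies between $\bar G(\cdot+\epsilon)$ and $\bar G(\cdot-\epsilon)$, so the quantile coupling keeps draws from $G$ and $G''$ within $\epsilon$. The horizontal bound gives
$$R\big(m',(\rho-e\mathbf 1)_+;G''\big)\ge R^*(m;G)-4e.$$
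Closeness gives $\operatorname{dist}(G'',G')\le\alpha$, and Lemma 11 finishes the proof. ∎

### D.5 Proof of Lemma 13

**(R2).** By Lemma 18(i) and (ii), for each $h$ the norms $\|\phi_h^\tau\|_{(A_h^t)^{-1}}$ in force sum to at most $\sqrt{2dLn}$. This gives $Z_n=O(dHL\sqrt n)$.

**(R3).** Within an epoch $\hat F$ is fixed and regular. The function $\hat R_h\pm\zeta_h$ is determined by $Nd+d^2$ moderate parameters, namely the $\hat\theta_{ih}^t$ and $(A_h^t)^{-1}$. It is Lipschitz in the vectors by Lemma 12. For the matrix we use
$$\big|\|\phi\|_M-\|\phi\|_{M'}\big|\le\|\phi\|\,\|M-M'\|^{1/2}.\tag{6}$$
A net of the parameters therefore gives log-size at most $d(d+N)L$.

**(R1).** We use Theorem 2 of Abbasi-Yadkori et al. (2011). For predictable features of norm at most one, conditionally $1$-sub-Gaussian noise and $\|\theta\|\le\sqrt d$, it states that with probability $1-\delta'$ the ridge estimate satisfies
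$$\|\hat\theta^t-\theta\|_{A^t}\le\sqrt{2\log(1/\delta')+d\log(1+K)}+\sqrt d\qquad\text{for all }t\le K+1.$$
Using bids in place of values adds at most $\eta\sqrt K\le1$, by Lemma 18(iii). So, except with probability $\delta/8$,
$$\|\hat\theta_{ih}^t-\theta_{ih}\|_{A_h^t}\le\sqrt{dL}\qquad\text{for all epochs and all }i,h,t.\tag{7}$$

Consider the end of an epoch of length $n$. By Lemma 18(i), fewer than $n/2$ indices fail the selection rule, so $\lceil n/2\rceil$ are available. Each selection is determined before the corresponding noise is drawn. The $N\lceil n/2\rceil$ selected noise variables are therefore i.i.d. with distribution $F$.

By Lemma 19 with $y=L/8$, their empirical distribution is within $\sqrt{L/(Nn)}$ of $F$. This holds in all epochs, except with probability $\delta/8$. By (7), each residual differs from its noise variable by at most $\eta+\sqrt2\,dL/\sqrt n\le2dL/\sqrt n$. Hence $F$ itself is a valid choice for $\hat F$.

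The parameters of closeness add under composition. Rewriting them in terms of the next epoch's length, we conclude that in an epoch of length $n$, the distributions $\hat F$ and $F$ are $\big(6dL/\sqrt n,\ 3\sqrt{L/(Nn)}\big)$-close. For $n=1$ this is automatic, since $6dL\ge2$.

By (7), $\|\hat m-\mathbf 1-\mu_h\|_\infty\le\sqrt{dL}\,\|\phi\|_{(A_h^t)^{-1}}$. Apply Lemma 12 with $e=e_h$ in both directions. Going from the estimated model to the true one gives the lower bound in (R1). The reverse direction gives the upper bound. If $\zeta_h=3$, both bounds are trivial. ∎

### D.6 Proof of Lemma 14

Fix an epoch and condition on the history before it. Write $U_h=V_h^+-V_h^-$.

**Step 1: A concentration event.** Each $V_h^\pm$ is built by maxima, minima and clipping from at most $dHL^2$ functions of the form
$$\hat R_h\pm\zeta_h+\langle\phi,u\rangle\pm\beta\|\phi\|_M,$$
with $u$ and $M$ moderate. By (R3) and (6), the possible $V_h^\pm$ have a fixed $\varepsilon_0$-net $\mathcal C$ of $[0,B]$-valued functions, with
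$$\log|\mathcal C|\le1+dHL^2\big(d(d+N)L^2+d^2L\big)\le(\chi-1)dL.$$

Fix $h$ and let $\psi_\tau=\phi_h^\tau/\sigma_h^\tau$. For $f:\mathcal S\to[-B,B]$, put
$$\xi_\tau(f)=\frac{f(x_{h+1}^\tau)-P_hf(x_h^\tau,a_h^\tau)}{\sigma_h^\tau},\qquad E_t(f)=\Big\|\sum_{\tau<t}\psi_\tau\xi_\tau(f)\Big\|_{(\Lambda_h^t)^{-1}}.$$
The last entry of (2) gives $(\sigma_h^\tau)^2\ge\chi B\beta\|\phi_h^\tau\|_{(\Lambda_h^\tau)^{-1}}$. Hence $|\xi_\tau(f)|\,\|\psi_\tau\|_{(\Lambda_h^\tau)^{-1}}\le2/(\chi\beta)$ always holds.

Call $f$ *$s$-small before $t$* if $\operatorname{Var}_hf(x_h^\tau,a_h^\tau)\le s^2(\sigma_h^\tau)^2$ for every $\tau<t$. We apply Lemma 20 to $\xi_\tau(f)$ multiplied by the predictable indicator of this inequality.

Let $T$ be either $y\mapsto y$ or $y\mapsto y^2/(2B)$. Both are $1$-Lipschitz maps of $[0,B]$ into itself. Use Lemma 20 with $y=dL$ for (a) below, and with $y=\chi dL$ for (b). Except with probability $\delta/8$ over all epochs, the following hold for all $h$, $t$ and $T$:

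(a) If $f=T(V_{h+1}^*)$ is $1$-small before $t$, then $E_t(f)\le6\sqrt{dL}$.

(b) If $V'\in\mathcal C$ and $f=T(V')-T(V_{h+1}^*)$ is $2\chi^{-1/2}$-small before $t$, then $E_t(f)\le11\sqrt{dL}$.

**Step 2: The confidence bounds are valid.** Assume (a), (b) and (R1). We claim that at every update and for every $h$,
$$\big|(\hat P_h-P_h)T(V_{h+1}^\pm)\big|\le w_h\quad\text{and}\quad Q_h^-\le Q_h^*\le Q_h^+.\tag{8}$$
We use induction over updates, and downward induction over $h$ within an update. For $h=H$ the first inequality is trivial, since the targets vanish.

Consider the update before episode $t$, and an episode $\tau<t$. Mark the functions in force in episode $\tau$ by a superscript $\tau$. They satisfy (8) by induction. So at $(x_h^\tau,a_h^\tau)$ we have
$$\nu_h^\tau\ge P_h\big[(V_{h+1}^{+,\tau})^2\big]-\big(P_hV_{h+1}^{-,\tau}\big)^2\ge\operatorname{Var}_hV_{h+1}^*,\qquad g_h^\tau\ge P_hU_{h+1}^\tau.$$
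A $1$-Lipschitz map does not increase variance. Hence $T(V_{h+1}^*)$ is $1$-small before $t$.

Let $V$ be either of the new functions $V_{h+1}^\pm$, and let $V'\in\mathcal C$ be within $\varepsilon_0$ of it. The induction hypothesis at step $h+1$ and the monotonicity of (1) give $|V-V_{h+1}^*|\le U_{h+1}^\tau$. Therefore
$$\operatorname{Var}_h\big(T(V')-T(V_{h+1}^*)\big)(x_h^\tau,a_h^\tau)\le2B\,P_hU_{h+1}^\tau+2\varepsilon_0^2\le4(\sigma_h^\tau)^2/\chi.$$
So (b) applies. By Lemma 18(iii), $E_t(T(V)-T(V'))\le2\varepsilon_0\sqrt n\le2$. Altogether $E_t(T(V))\le17\sqrt{dL}+2$.

By Assumption 1, $P_hT(V)=\langle\phi,u\rangle$ for some $u$ with $\|u\|\le B\sqrt d$. Then
$$(\hat P_h-P_h)T(V)=\phi^\top(\Lambda_h^t)^{-1}\Big(\sum_{\tau<t}\psi_\tau\xi_\tau(T(V))-B^{-2}u\Big).$$
Its absolute value is at most $(17\sqrt{dL}+2+\sqrt d)\,\|\phi\|_{(\Lambda_h^t)^{-1}}\le w_h$. This proves the first part of (8).

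With (R1), it shows that the two expressions being clipped in (1) lie above and below $Q_h^*$, respectively. Since $Q_h^*\in[0,B]$, the second part of (8) follows.

**Step 3: Bounds for one episode.** In this step all functions are those in force in episode $\tau$, and $\mathbb E_\tau$ conditions on the history before that episode. Let $a$ be the greedy item at $x$. By (1), (8) and (R1),
$$U_h(x)\le(2\zeta_h+4w_h+P_hU_{h+1})(x,a),$$
$$(V_h^+-V_h^{\pi_\tau})(x)\le\big(2\zeta_h+2w_h+P_h(V_{h+1}^+-V_{h+1}^{\pi_\tau})\big)(x,a).$$
Put $X_\tau=\sum_h(2\zeta_h+4w_h)(x_h^\tau,a_h^\tau)$. Unrolling the two recursions gives
$$V_1^*(x_1)-V_1^{\pi_\tau}(x_1)\le\mathbb E_\tau X_\tau,\qquad\mathbb E_\tau U_h(x_h^\tau)\le\mathbb E_\tau X_\tau\ \text{ for all }h.\tag{9}$$

Next we bound the weights. By (8), $g_h\le P_hU_{h+1}+4w_h$ and
$$\nu_h\le P_h\big[(V_{h+1}^+)^2\big]-(P_hV_{h+1}^-)^2+8Bw_h\le\operatorname{Var}_hV_{h+1}^*+2B\,P_hU_{h+1}+8Bw_h.$$
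Hence
$$\sum_h(\sigma_h^\tau)^2\le H+\Xi_\tau+8\chi B\sum_hw_h(x_h^\tau,a_h^\tau),\tag{10}$$
where
$$\Xi_\tau=\sum_h\big(\operatorname{Var}_hV_{h+1}^*+2\chi B\,P_h|U_{h+1}|\big)(x_h^\tau,a_h^\tau).$$

For every item, $P_hV_{h+1}^*(x,a)\le V_h^*(x)\le B$. Thus
$$\operatorname{Var}_hV_{h+1}^*(x,a)\le P_h\big[(B-V_{h+1}^*)^2\big](x,a)-(B-V_h^*(x))^2.$$
The right-hand sides telescope in expectation to at most $B^2$. With (9), this gives
$$\mathbb E_\tau\Xi_\tau\le B^2+2\chi BH\,\mathbb E_\tau X_\tau.\tag{11}$$

**Step 4: Summation.** Let
$$\mathsf X=\sum_\tau\mathbb E_\tau X_\tau,\qquad W=\sum_{\tau,h}w_h(x_h^\tau,a_h^\tau),\qquad\Sigma=\sum_{\tau,h}(\sigma_h^\tau)^2.$$
We always have $w_h\le\beta B$, $X_\tau\in[0,10\beta BH]$ and $\Xi_\tau\in[0,3\chi HB^2]$.

For $y\in[0,1]$ we have $\mathrm e^{y}\le1+2y$ and $\mathrm e^{-y}\le1-y/2$. The resulting exponential supermartingales show that each of the following fails with probability at most $\mathrm e^{-L}$:
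$$\mathsf X\le2\sum_\tau X_\tau+20\beta BHL,\qquad\sum_\tau\Xi_\tau\le2\sum_\tau\mathbb E_\tau\Xi_\tau+3\chi HB^2L.$$
Over all epochs, these failures have probability at most $\delta/8$. With (R2), (10) and (11), we obtain
$$\mathsf X\le4Z_n+8W+20\beta BHL,\qquad\Sigma\lesssim H^2n+\chi H^2(\mathsf X+W)+\chi H^3L.$$

By Lemma 18(ii), $w_h(x_h^\tau,a_h^\tau)\le\sqrt2\,\beta\sigma_h^\tau\|\psi_\tau\|_{(\Lambda_h^\tau)^{-1}}$. By Lemma 18(i), the last norm exceeds $1$ at most $dL$ times for each $h$. For those terms we use $w_h\le\beta B$. For the others we use the Cauchy–Schwarz inequality and Lemma 18(i). This gives
$$W\le\beta BdHL+\beta\sqrt{2dHL\,\Sigma}.$$

Combining the last two displays,
$$\mathsf X+W\lesssim Z_n+dH^{3/2}L\sqrt n+d^2\chi H^3L^2+\sqrt{d^2\chi H^3L^2\,(\mathsf X+W)}.$$
Solving this inequality yields $\mathsf X\lesssim Z_n+dH^{3/2}L\sqrt n+d^2\chi H^3L^2$. The lemma follows from (9) and the definition of $\chi$. ∎

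## Appendix E. Auxiliary Lemmas and Proofs in Appendix C

### E.1 Proof of Lemma 15

Fix an epoch, a pair $(i,h)$ and a set $I\in\mathcal H$. Whether $\phi_h^\tau\in I$ is determined before $z_{ih}^\tau$ is drawn. So the noise variables at successive visits to $I$, padded with independent draws after the epoch ends, are i.i.d. with distribution $F$.

Apply Lemma 19 with $y=dL/4$, and take a union bound over epochs, pairs, sets and sample sizes. Except with probability $\delta/4$, the empirical distribution of the noise on $I$ is always within $r/\sqrt{n_I}$ of $F$. Note also that (5) gives $\omega(2\eta)\le\sqrt{2/K}\le r/\sqrt{n_I}$.

**(a)** Choose $(c,\theta)\in\Theta$ within $\eta$ of $(1-s,\theta_{ih})$. Each residual is then within $2\eta$ of $z_{ih}^\tau+s$. So the empirical distribution of the residuals on $I$ is within $r/\sqrt{n_I}+\omega(2\eta)\le2r/\sqrt{n_I}$ of $F_s$. Since $n_I\le n$, the triple is a $(q_0+2)$-fit.

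**(b)** Suppose at least $j\ge1$ observations have $\operatorname{err}(\phi_h^\tau)\ge s$. By (3), some $I\in\mathcal H$ contains them all and has $\operatorname{err}\ge s-\eta$ throughout. Every residual on $I$ is then at least $z_{ih}^\tau+s-2\eta$. The definition of a fit and the two bounds above give
$$\sqrt{\bar G}\ge\sqrt{\bar F_s}-(q+2)r/\sqrt j.\tag{12}$$
Symmetrically, if at least $j$ observations have $\operatorname{err}(\phi_h^\tau)\le s$, then
$$\sqrt{\bar G}\le\sqrt{\bar F_s}+(q+2)r/\sqrt j.\tag{13}$$
Both apply at $s=s_0$ with $j=\lceil\ell/2\rceil$. This proves the first claim.

Now suppose the $j$-th largest error $s$ exceeds $s_0$. Then $j\le\ell/2$. Combining (12) at $s$ with (13) at $s_0$ gives
$$\omega(s-s_0)\le2(q+2)r/\sqrt j.$$
The same bound holds for the $j$-th smallest error when it is below $s_0$. Squaring and summing over $j$ proves the second claim. ∎

### E.2 Proof of Lemma 16

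We drop the index $h$ and assume $u\ne0$. Fix $M$, and define $s>0$ by $Ms^2=\|u\|^2_{A_M^t}$. For $\tau<t$ we have $A_M^\tau\preceq A_M^t$, so
$$\langle\varphi^\tau,u\rangle^2\le Ms^2\,\|\varphi^\tau\|^2_{(A_M^\tau)^{-1}}.$$
Thus each observation contributes at most $s^2$ to $\|u\|^2_{A_M^t}$. By (4),
$$Ms^2\le\frac{\eta^2}2+\sum_{\tau<t}\min\{\langle\varphi^\tau,u\rangle^2,\ s^2\}.$$

By (5) and monotonicity, $\omega(s)^2\min\{y^2/s^2,1\}\le4\omega(y)^2$ for every $y$. If $s\ge\eta$, it follows that
$$\frac M2\,\omega(s)^2\le4\sum_{\tau<t}\omega(\langle\varphi^\tau,u\rangle)^2\le4\Gamma.$$
If $s<\eta$, then $\omega(s)^2\le C_1\eta\le1/M$. In both cases $\omega(s)\le3\sqrt{\Gamma/M}$.

For any $\varphi$ we have $|\langle\varphi,u\rangle|\le s\sqrt M\,\|\varphi\|_{(A_M^t)^{-1}}$. By (5),
$$\omega(\langle\varphi,u\rangle)\le3\sqrt\Gamma\,\big(M^{-1/2}+\|\varphi\|_{(A_M^t)^{-1}}\big).$$
Minimizing over $M$ proves the first claim.

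For the second claim, an episode with $\|\varphi^\tau\|^2_{(A_M^\tau)^{-1}}>1/M$ multiplies $\det A_M^\tau$ by $1+1/M\ge2^{1/M}$. By Lemma 18(i), there are at most $MdL$ such episodes. In all others, $e^\tau\le2/\sqrt M$.

Given $dL<j\le n$, choose a power of two $M$ with $MdL<j\le2MdL$. Then the $j$-th largest value of $\min\{1,e^\tau\}$ is at most $2\sqrt{2dL/j}$. This also holds trivially for $j\le dL$. The sum over $j\le n$ is at most $6\sqrt{dLn}$. ∎

### E.3 Proof of Lemma 17

**(R2).** By Lemma 18(ii), the function $e_h^t$ in force in episode $\tau$ is at most $\sqrt2\,e_h^\tau$. The second part of Lemma 16 then gives $Z_n=O(dHL^{3/2}\sqrt{Nn})$.

**(R3).** With $\hat F$ fixed, there are at most $|\Theta|^N$ possible functions $\hat R_h$. The width $\zeta_h$ is determined by at most $1+\log_2K$ inverse matrices of order $d+1$, with moderate entries. By (6), the required net has log-size at most $d(d+N)L^2$.

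**(R1).** We first show that in an epoch of length $n$,
$$\operatorname{dist}(\hat F,F_s)\le8r/\sqrt n\qquad\text{for some }|s|\le2.\tag{14}$$
This is trivial for $n=1$. For $n\ge2$, Lemma 15(a) with $G=F$ shows that a $2$-fit existed at the end of the previous epoch. Lemma 15(b) with $\ell=n/2$ then gives the inequality for some $s$. If $|s|>2$, the two distributions have disjoint supports and their distance is $1$. In that case the inequality also holds with $s=0$. This proves (14).

By (14) and Lemma 15(a), the required $10$-fits exist. Consider an update based on $\ell=t-1$ episodes. If $\ell=0$, then $\zeta_h=3$ and (R1) is trivial.

Otherwise fix $(i,h)$, and take $\operatorname{err}$ and $s_0$ from Lemma 15(b). Write $\operatorname{err}(\phi)-s_0=\langle\varphi,u\rangle$, where $u=(1-c-s_0,\ \theta_{ih}-\theta)$. Since $s_0$ is one of the observed errors, $|1-c-s_0|\le2\sqrt d$. Hence $\|u\|^2\le8d$.

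Lemma 15(b) gives
$$\operatorname{dist}(\hat F,F_{s_0})\le17r/\sqrt\ell,\qquad\sum_{\tau<t}\omega(\langle\varphi_h^\tau,u\rangle)^2\le1152\,r^2(1+\log K)\le dL^2.$$
Also $e_h^t\ge(3\ell)^{-1/2}$, because $\|\varphi\|\ge1$ and $A_{h,M}^t\preceq3\ell I$.

The estimated and true value distributions of bidder $i$ are $\hat F_{\hat m_i}$ and $F_{1+\mu_{ih}}$. By the triangle inequality and Lemma 16, at every $(x,a)$,
$$\operatorname{dist}\big(\hat F_{\hat m_i},F_{1+\mu_{ih}}\big)\le\operatorname{dist}(\hat F,F_{s_0})+\omega(\langle\varphi,u\rangle)\le\big(30\sqrt{dL}+3L\sqrt d\big)e_h^t\le4L\sqrt d\,e_h^t.$$
Lemma 11 now gives $|R(\hat m,\rho;\hat F)-R_h(x,a,\rho)|\le\zeta_h$ for every $\rho$. Applying this to $\rho_h$ and to the true optimal reserves proves (R1). ∎
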